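# The Law of the Iterated Logarithm and Asymptotic Normality in Kernel Regression for Ergodic Size-Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaubey, Laïb and Li obtained a normal limit and a rate in probability for a gamma kernel regression estimator based on stationary ergodic size-biased data. We study this estimator with a perturbation of smaller order than the bandwidth. After the conditional bias is subtracted, the normal limit holds at almost every design point under two hypotheses: the inverse weights and the weighted responses have second moments, and the covariate has a conditional density given the whole past. No smoothness, Markov-type condition or uniform convergence of conditional densities is needed. For regularly varying bandwidths, one further condition of $L\log L$ type gives the exact law of the iterated logarithm. The logarithm in this condition cannot be replaced by a function of smaller order, even for an independent design with martingale difference errors. For martingale difference errors and a bounded, twice differentiable regression function, a local linear version obeys both laws with deterministic centring. Under regularity assumptions like those of the earlier paper, it does so at prescribed points, including the origin.

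## 1 Introduction

In size-biased sampling, the chance that a unit is observed depends on the values being measured. A non-negative pair $(U,V)$ has density $f$ in the population, while each observation $(X_i,Y_i)$ has density

$$f_w(x,y)=\frac{\kappa(x)w(x,y)f(x,y)}{\mu}. \tag{1.1}$$

Here $w>0$ is known, $\kappa\ge0$ may be unknown, and $\mu$ normalizes. Length bias, $w(x,y)=y$, is the standard example. The aim is to estimate $m(x)=\mathbb E(\phi(V)\mid U=x)$ for a given function $\phi$.

Sköld (1999) and Cristóbal and Alcalá (2000) treated independent samples. Chaubey, Laïb and Li (2011), cited below as CLL, allowed stationary ergodic data and used a perturbed gamma kernel. Their Theorem 1 is a rate in probability with an iterated logarithm, and their Theorem 2 is a central limit theorem. They assume that the covariate has continuous conditional densities whose averages converge uniformly, and that the first two conditional moments of the weighted response depend only on the current covariate. They also assume smoothness and moments beyond the second. Rosa and Nogueira (2016) treat gamma kernels for unbiased ergodic data under similar hypotheses.

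Exact almost sure rates are known for independent data (Hall, 1981; Härdle, 1984; Einmahl and Mason, 1997), and for recursive estimators under quantitative dependence conditions (Huang, Chen and Wu, 2014). For ergodic data, Laïb and Louani (2011) give upper bounds with a factor $\sqrt{\log n}$. We know of no exact law for kernel regression under ergodicity without a dependence rate.

We strengthen the theorems of CLL in two ways. First, the normal limit about the conditional bias holds at almost every point, assuming only second moments and the existence of a conditional density. Second, for regularly varying bandwidths and under an $L\log L$ condition, we find the exact almost sure fluctuation. This last condition is sharp. Finite variance suffices for the law of the iterated logarithm for sums of stationary ergodic martingale differences (Stout, 1970), but we show that it does not suffice for kernel estimators built from them.

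Several ideas are borrowed. The martingale decomposition is that of CLL; see also Wu and Mielniczuk (2002). Working at almost every point follows Devroye (1981), Stute (1984) and Walk (2001). Our local ergodic theorem combines the argument of Maker (1940) with the $L\log L$ maximal inequality, as in the strong differentiation theorem of Jessen, Marcinkiewicz and Zygmund (1935). The counterexample is in the tradition of Saks (1935), Stokolos (1988) and Argiris and Rosenblatt (2006). An extra logarithmic moment also appears in the multiparameter law of Wichura (1973).

Section 2 defines the estimators and lists the assumptions. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2 Smooth Estimators of the Regression Function

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be stationary and ergodic with marginal density (1.1). We observe $Z_1,\dots,Z_n$. From now on $\mathbb E$ refers to this process, and $f(x)$, $f_w(x)$ denote the densities of $U$ and $X_0$. Put $W_i=1/w(X_i,Y_i)$ and

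$$\gamma(x)=\int w(x,y)f(y|x)\,dy,\qquad \psi(x)=\int\frac{(\phi(y)-m(x))^2}{w(x,y)}f(y|x)\,dy .$$

Then $f_w=\kappa\gamma f/\mu$ and, given $X_0=x$,

$$W_0,\quad W_0\phi(Y_0),\quad W_0^2(\phi(Y_0)-m(x))^2\quad\text{have means}\quad\frac1{\gamma(x)},\quad\frac{m(x)}{\gamma(x)},\quad\frac{\psi(x)}{\gamma(x)}. \tag{2.1}$$

Let $Q_{y,v}$ be the gamma density with mean $y$ and standard deviation $yv$. For $x>0$ set $Q_n=Q_{x+\epsilon_n,v_n}$. Throughout the paper,

$$0\le\epsilon_n=o(v_n).$$

This includes the choice $\epsilon_n=O(v_n^2)$ recommended in CLL. Their estimator is

$$r_n(x)=\frac{\sum_{i=1}^nW_i\phi(Y_i)Q_n(X_i)}{\sum_{i=1}^nW_iQ_n(X_i)}. \tag{2.2}$$

Its local linear version $\tilde r_n(x)$ is the intercept $a_0$ minimizing

$$\sum_{i=1}^nW_iQ_n(X_i)\{\phi(Y_i)-a_0-a_1(X_i-x)\}^2 .$$

At $x=0$ we use only $\tilde r_n$, with $Q_n=Q_{2v_n,1/2}$. Local linear fitting with gamma kernels goes back to Chen (2002).

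### 2.1 Notation and assumptions

Let $\mathcal F_i=\sigma(Z_j:j\le i)$ and $\mathcal G_i=\sigma(\mathcal F_i,X_{i+1})$. "Almost every $x$" refers to the law of $X_0$. Put

$$H_i=1+W_i^2+W_i^2\phi(Y_i)^2,\qquad \xi_i=W_i\{\phi(Y_i)-m(X_i)\}.$$

Each result uses some of the following conditions.

**(B1)** $v_n\to0$ and $nv_n\to\infty$.

**(B2)** $v_n$ is regularly varying with index $-\alpha$, where $0<\alpha<1$.

**(H1)** $\mathbb EH_0<\infty$.

**(H2)** For an integer $\ell\ge1$, the law of $X_0$ given $\mathcal F_{-\ell}$ almost surely has a density $f_{w,0}$.

**(H3)** $\mathbb E(H_0\log^+\rho)<\infty$, where

$$\Lambda=\frac{f_{w,0}(X_0)}{f_w(X_0)},\qquad \rho=\Lambda\,\frac{\mathbb E(H_0\mid\mathcal F_{-\ell},X_0)}{\mathbb E(H_0\mid X_0)} .$$

**(H4)** The function $m$ is bounded and $\mathbb E(\xi_i\mid\mathcal G_{i-1})=0$.

For results at a prescribed point $x\ge0$, we replace (H1)–(H3) by the following condition.

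**(H5)**

(i) $X_i$ has a density $f_{w,i}$ given $\mathcal F_{i-1}$, and $n^{-1}\sum_{i=1}^nf_{w,i}\to f_w$ uniformly, almost surely. The density $f_w$ is bounded, and is continuous and positive at $x$.

(ii) For integers $0\le b\le a\le2$, we have $\mathbb E(W_i^a\phi(Y_i)^b\mid\mathcal G_{i-1})=z_{ab}(X_i)$, with $z_{ab}$ bounded and continuous at $x$, and $z_{10}(x)>0$. The quantities in (2.1) are evaluated using these versions.

(iii) $\mathbb E(H_0^{1+\delta}\mid X_0)$ is bounded for some $\delta\in(0,1]$.

Condition (H3) involves one lag and imposes no decay of dependence. If $H_0$ is bounded, it says that $X_0$ and $\mathcal F_{-\ell}$ have finite mutual information. Condition (H5) is a version of assumptions (A2)–(A6) of CLL. Under (H5), the proofs also apply to their filtration $\sigma(Z_1,\dots,Z_i)$. The almost everywhere results use the whole past.

## 3 Main Results

The conditional bias, as defined in CLL, is

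$$B_n(x)=\frac{\sum_{i=1}^n\mathbb E(W_i\phi(Y_i)Q_n(X_i)\mid\mathcal F_{i-1})}{\sum_{i=1}^n\mathbb E(W_iQ_n(X_i)\mid\mathcal F_{i-1})}-m(x).$$

Set

$$\sigma^2(x)=\frac{\mu\psi(x)}{2\sqrt\pi\,x\,\kappa(x)f(x)}\quad(x>0),\qquad \sigma^2(0)=\frac{5\mu\psi(0)}{4\kappa(0)f(0)} .$$

We write $A_n\rightsquigarrow[-c,c]$ if, almost surely, $(A_n)$ is bounded and its set of limit points is $[-c,c]$.

### 3.1 Consistency with exact rate

**Theorem 1.** *Assume (B2), and (H1)–(H3) with $\ell=1$. For almost every $x$, we have $B_n(x)\to0$ almost surely and*

$$\sqrt{\frac{nv_n}{2\log\log n}}\,\{r_n(x)-m(x)-B_n(x)\}\rightsquigarrow[-\sigma(x),\sigma(x)]. \tag{3.1}$$

*Under (B2), the same conclusions hold at every $x>0$ at which (H5) holds.*

The dependence and moment parts of (H3) can be checked separately.

**Corollary 1.** *Assume (H2). If $\mathbb E\Lambda^\delta<\infty$ for some $\delta>0$ and*

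$$\mathbb E(H_0\log H_0)<\infty, \tag{3.2}$$

*then (H1) and (H3) hold. If also $\ell=1$ and (B2) holds, then (3.1) holds for almost every $x$.*

### 3.2 Asymptotic normality

**Theorem 2.** *Assume (H1) and (H2) with $\ell=1$. For almost every $x$, and all bandwidths satisfying (B1),*

$$\sqrt{nv_n}\,\{r_n(x)-m(x)-B_n(x)\}\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)),$$

*and $B_n(x)\to0$ in probability. The exceptional set does not depend on $(v_n,\epsilon_n)$. The conclusions also hold at every $x>0$ at which (H5) holds.*

**Remark 1.** The last assertion is essentially Theorem 2(i) of CLL. The first has the same variance and the same form of centring. It dispenses with their (A3) and (A5)–(A7), and with all their continuity and boundedness conditions. Condition (H2) cannot simply be deleted: if $Z_i$ is determined by its past, then $r_n-m-B_n$ vanishes identically.

### 3.3 Asymptotic bias and the boundary

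Theorems 1 and 2 give no rate for $B_n$. Under (H4) we obtain a deterministic centring, and any lag $\ell$ is allowed. Put $b(x)=x^2m''(x)/2$ for $x>0$, and $b(0)=-5m''(0)/2$.

**Theorem 3.** *Assume (H1), (H2) and (H4). The following statements hold for almost every $x$ at which $m$ is twice differentiable.*

*(i) Under (B1) and $nv_n^5=O(1)$,*

$$\sqrt{nv_n}\,\{\tilde r_n(x)-m(x)-b(x)v_n^2\}\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)).$$

*(ii) Under (H3), (B2) and $nv_n^5=O(\log\log n)$,*

$$\sqrt{\frac{nv_n}{2\log\log n}}\,\{\tilde r_n(x)-m(x)-b(x)v_n^2\}\rightsquigarrow[-\sigma(x),\sigma(x)].$$

*(iii) For $x>0$, both statements hold for $r_n(x)-m(x)$ in place of the expression in braces, if $nv_n^5$ is replaced by $nv_n^3$ in the hypotheses.*

*With (H5) in place of (H1)–(H3), these statements hold at the prescribed point $x\ge0$, provided $m$ is twice differentiable there.*

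**Remark 2.** Taking $v_n=c(\log\log n/n)^{1/5}$ in (ii) gives

$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{2/5}|\tilde r_n(x)-m(x)|=c^2|b(x)|+\sigma(x)\sqrt{2/c}\quad\text{a.s.}$$

At the origin, under (H5), part (i) allows the normalization $n^{2/5}$. The normalization in Theorem 2(iii) of CLL is $o(n^{2/7})$. Indeed, put $A=nv_n\epsilon_n$ and $M=\max(v_n^2,\epsilon_n)$. Their condition (3.7) is $AM^2\to0$, and $A^{7/4}\le n(AM^2)^{3/4}$.

**Remark 3.** CLL obtain a second-order bias for $r_n$ by replacing $n^{-1}\sum f_{w,i}$ with $f_w$ in their (5.12). That step needs control of the speed of convergence, which Rosa and Nogueira (2016) assume explicitly. The local linear fit avoids the step.

### 3.4 Sharpness of the logarithmic condition

**Theorem 4.** *Assume (B2). Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(t)=o(\log t)$ as $t\to\infty$. There is a stationary ergodic process with $w=\kappa=1$ and $\phi=\log$ such that:*

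*(i) $X_i$ is uniform on $(0,1)$ and independent of $\mathcal F_{i-1}$;*

*(ii) (H1) and (H4) hold, with $m=0$, $B_n=0$ and $\psi=1$;*

*(iii) $\mathbb E\{H_0\Phi(H_0)\}<\infty$ and $\mathbb E\{H_0\Phi(\rho)\}<\infty$, where $\ell=1$;*

*(iv) for almost every $x\in(0,1)$,*

$$\limsup_{n\to\infty}\sqrt{\frac{nv_n}{\log\log n}}\,|r_n(x)-m(x)|=\infty\quad\text{a.s.}$$

Thus the logarithm is of the smallest possible order in both (H3) and (3.2). Theorem 2 still applies to this process.

## 4 Examples

### 4.1 Independent data

Here $\rho=1$, so (H1) suffices for both Theorem 1 and Theorem 2. For length-biased data, $w(x,y)=\phi(y)=y$ and $H_0=2+Y_0^{-2}$. Condition (H1) then says that $\kappa(U)/V$ is integrable in the population.

### 4.2 Dependent data

*Long memory.* Let $(\log X_i,\log Y_i)$ be a stationary ergodic Gaussian process with nonsingular marginal covariance, and take $w(x,y)=\phi(y)=y$. Suppose that $\log X_0$ is not perfectly predictable from $\mathcal F_{-1}$. Then $\Lambda\le Ce^{G^2/2}$, where $G$ is the standardized value of $\log X_0$. Corollary 1 applies with $\delta=1/2$. So Theorems 1 and 2 hold however slowly the correlations decay, and the errors need not be martingale differences.

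*Autoregression.* Let $Y_i=X_{i+1}$, where $(X_i)$ is a stationary ergodic Markov chain with transition density $p$. Since $X_i$ is $\mathcal F_{i-1}$-measurable, it has no density given $\mathcal F_{i-1}$. However, (H2) holds with $\ell=2$, and $\rho=p(X_{-1},X_0)/f_w(X_0)$. If $m$ is bounded then (H4) holds. Theorem 3(i) then needs only (H1) from the process, and Theorem 3(ii) needs (H3) as well.

## 5 Proofs

The letter $C$ denotes constants that may depend on $x$ and on the process. Put $N_n=nv_n$ and $\omega(u)=e^{-|u|/4}$, so that $\int\omega=8$. Let $I=\mathbb R$ if $x>0$, and $I=[0,\infty)$ if $x=0$.

For an integrable $\mathcal F_0$-measurable variable $\zeta$, with shifts $\zeta_i$, define

$$\nu^\zeta_{n,v}(g)=\frac1{nv}\sum_{i=1}^n\zeta_i\,g\Big(\frac{X_i-x}v\Big).$$

Define $\bar\nu^\zeta_{n,v}(g)$ by conditioning the $i$th term on $\mathcal F_{i-\ell}$, with $\ell=1$ under (H5). We omit $v$ when $v=v_n$.

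We write $\nu_n\Rightarrow c$, in probability or almost surely, if $\nu_n(g_n)\to c\int_Ig$ in that mode for all Borel functions $|g_n|\le C\omega$ converging locally uniformly on $I$ to a continuous $g$.

A sequence of $C^1$ functions $k_n$ is *admissible*, with limit $k$, if $|k_n|+|k_n'|\le Ce^{-|u|}$ for large $n$, and $(k_n,k_n')\to(k,k')$ locally uniformly.

**Lemma 1.** *Let $v_n\to0$ and $k_n(u)=v_nQ_n(x+v_nu)$. Then $k_n(u)$ and $uk_n(u)$ are admissible. The limit $k$ of $k_n$ is the $\mathcal N(0,x^2)$ density if $x>0$, and is $\frac83u^3e^{-2u}1\{u>0\}$ if $x=0$.*

**Proof.** For $x=0$ we have $k_n=k$. For $x>0$, the standardized gamma density is

$$\varphi_v(y)=c_v(1+vy)_+^{v^{-2}-1}e^{-y/v},\qquad \varphi_v'(y)=-\frac{y+v}{1+vy}\,\varphi_v(y).$$

Stirling's formula gives $c_v\to(2\pi)^{-1/2}$. Hence $\varphi_v$ and $\varphi_v'$ converge locally uniformly to the standard normal density and its derivative.

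For $l=1,2$, the logarithmic derivative of $(1+vy)^{v^{-2}-l}e^{-y/v}$ is $-(y+lv)/(1+vy)$. If $A\ge1$ and $v\le1/(2A)$, this is at most $-A$ for $y\ge2A$, and at least $A$ for $-1/v<y\le-2A$. Thus $\varphi_v+|\varphi_v'|\le C_A(1+|y|)e^{-A|y|}$ for small $v$. Finally,

$$k_n(u)=\frac1{x+\epsilon_n}\,\varphi_{v_n}\Big(\frac{u-\epsilon_n/v_n}{x+\epsilon_n}\Big),$$

and it suffices to take $A>2x+1$. $\square$

Call an $\mathcal F_0$-measurable $\zeta$ *dominated* if $|\zeta|\le C\{H_0+\mathbb E(H_0\mid\mathcal G_{-1})\}$. Under (H1) and (H2), the random measure $A\mapsto\mathbb E(\zeta1\{X_0\in A\}\mid\mathcal F_{-\ell})$ has a jointly measurable density $F_0^\zeta(t)$. By the tower property, $|F_0^\zeta|\le CF_0^H$ almost everywhere. Denote its shifts by $F_i^\zeta$, and put

$$F^\zeta(t)=\mathbb EF_0^\zeta(t)=f_w(t)\,\mathbb E(\zeta\mid X_0=t).$$

The next lemma is the only place where (H3) enters.

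**Lemma 2.** *Assume (H1) and (H2), and let $\zeta$ be dominated. For almost every $x$, as $n\to\infty$ and $v\to0$,*

$$\sup_{|g|\le\omega}\Big|\bar\nu^\zeta_{n,v}(g)-F^\zeta(x)\int g\Big|\to0, \tag{5.1}$$

$$\frac1{nv}\sum_{i=1}^n\Big\{\mathbb E\Big(\sqrt{H_i}\,\omega\Big(\frac{X_i-x}v\Big)\Bigm|\mathcal F_{i-\ell}\Big)\Big\}^2\to0 \tag{5.2}$$

*in probability. Under (H3), both limits hold almost surely.*

**Proof.** Put

$$L_i^\zeta(v)=\frac1v\int\omega\Big(\frac{t-x}v\Big)|F_i^\zeta(t)-F_i^\zeta(x)|\,dt .$$

We first show that, in the stated mode,

$$\frac1n\sum_{i=1}^nL_i^\zeta(v)\to0. \tag{5.3}$$

The map $t\mapsto F_0^\zeta(t)$ is Bochner integrable with values in $L^1(\mathbb P)$. Almost every $x$ is a Lebesgue point of this map, and at such a point $\mathbb EL_0^\zeta(v)\to0$. By stationarity, (5.3) holds in $L^1$.

Now assume (H3). Let $\lambda(dt)=F^H(t)\,dt$, a finite measure equivalent to the law of $X_0$. Let $\varrho=F_0^H/F^H$, so that $\varrho(X_0)=\rho$. Write $\mathcal M$ and $\mathcal M_\lambda$ for the centred maximal operators of Lebesgue measure and of $\lambda$. Then

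$$\mathcal MF_0^H(x)\le\mathcal MF^H(x)\,\mathcal M_\lambda\varrho(x).$$

On the line, $\mathcal M_\lambda$ is of weak type $(1,1)$ with an absolute constant. The resulting $L\log L$ inequality gives

$$\mathbb E\int\mathcal M_\lambda\varrho\,d\lambda\le C\,\mathbb E\int(1+\varrho\log^+\varrho)\,d\lambda=C\,\mathbb E\{H_0(1+\log^+\rho)\}<\infty .$$

Since $\mathcal MF^H$ is finite almost everywhere, $\mathbb E\mathcal MF_0^H(x)<\infty$ for almost every $x$.

By Lebesgue's theorem and Fubini's theorem, $L_0^\zeta(v)\to0$ almost surely for almost every $x$. Moreover $\sup_vL_0^\zeta(v)\le C\mathcal MF_0^H(x)+8|F_0^\zeta(x)|$. Hence $\mathbb E\sup_{v\le v_0}L_0^\zeta(v)\to0$ as $v_0\to0$. Birkhoff's theorem, applied to $\sup_{v\le v_0}L_i^\zeta(v)$ for rational $v_0$, gives (5.3) almost surely.

The left side of (5.1) is at most

$$\frac1n\sum_{i=1}^nL_i^\zeta(v)+8\Big|\frac1n\sum_{i=1}^nF_i^\zeta(x)-F^\zeta(x)\Big| .$$

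So (5.1) follows from (5.3) and Birkhoff's theorem.

For (5.2), let $G_i=v^{-1}\int\omega((t-x)/v)F_i^H(t)\,dt$. By Cauchy–Schwarz and $H_i\ge1$, the $i$th square is at most $vG_i\min(1,vG_i)$. Since $G_i\le8F_i^H(x)+L_i^H(v)$,

$$G_i\min(1,vG_i)\le2L_i^H(v)+16F_i^H(x)\min\{1,16vF_i^H(x)\}.$$

The average of the first term tends to zero by (5.3). That of the second does so by monotonicity in $v$, Birkhoff's theorem and dominated convergence. $\square$

**Lemma 3.** *Assume (H1) and (H2), and let $\zeta$ be dominated. For almost every $x$, $\nu_n^\zeta\Rightarrow F^\zeta(x)$ in probability for all bandwidths satisfying (B1). Under (H3) and (B2), the convergence is almost sure for almost every $x$.*

**Proof.** We may assume $\zeta\ge0$. Put $\zeta^T=\zeta1\{\zeta>T\}$. For almost every $x$, $F^{\zeta^T}(x)\to0$ as $T\to\infty$ through the integers. Terms of $\nu-\bar\nu$ whose indices differ by at least $\ell$ are orthogonal. With $N=nv$, this gives

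$$\mathbb E\big|(\nu_{n,v}^{\zeta-\zeta^T}-\bar\nu_{n,v}^{\zeta-\zeta^T})(g)\big|^2\le\frac{2\ell n}{N^2}\,\mathbb E\Big\{\zeta^21\{\zeta\le T\}\,g\Big(\frac{X_0-x}v\Big)^2\Big\}. \tag{5.4}$$

Let $x$ be a Lebesgue point of $F^\zeta$ and of every $F^{\zeta^T}$, $T\in\mathbb N$. For fixed $T$ and $|g|\le C\omega$, the bound (5.4) is $O(T/N)$. The means of $\nu_{n,v}^{\zeta^T}(\omega)$ and $\bar\nu_{n,v}^{\zeta^T}(\omega)$ tend to $8F^{\zeta^T}(x)$. Letting $T\to\infty$ and using (5.1) proves the first assertion.

For the second, it suffices to consider the countably many functions $g=\omega$, $1_{[0,y]}$, $1_{[-y,0)}$, with $y>0$ rational. Convergence for these implies weak convergence of the finite measures $\omega\,d\nu_n^\zeta$, and hence the claim.

For each such $g$, the sum $nv\,\nu_{n,v}^\zeta(g)$ is nondecreasing in both $n$ and $v$. Fix a rational $\theta>1$ and put $n_j=\lceil\theta^j\rceil$. Let $v_j^-$ and $v_j^+$ be the minimum and maximum of $v_n$ on $[n_{j-1},n_j]$. On this interval, the sum lies between its values at $(n_{j-1},v_j^-)$ and $(n_j,v_j^+)$. By (B2), the ratio of the two corresponding normalizations tends to $\theta^{1+\alpha}$. Since $\theta$ can be taken close to 1, it is enough to prove convergence along these two sequences. Write either one as $(n_j',v_j')$, and note that $N_j'=n_j'v_j'$ satisfies $N_{j+1}'/N_j'\to\theta^{1-\alpha}>1$.

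Take $T=N_j'$ in (5.4), integrate over $x$, and sum over $j$. The result is at most

$$C\,\mathbb E\Big(\zeta^2\sum_{j:N_j'\ge\zeta}1/N_j'\Big)\le C\,\mathbb E\zeta .$$

For the large values, subadditivity of the square root gives

$$\sum_j\int\mathbb E\big\{\nu_{n_j',v_j'}^{\zeta^{N_j'}}(g)^{1/2}\big\}\,dx\le C\,\mathbb E\Big(\zeta^{1/2}\sum_{j:N_j'<\zeta}(N_j')^{1/2}\Big)\le C\,\mathbb E\zeta .$$

So the centred small part and the uncentred large part both tend to zero almost surely, for almost every $x$. By (5.1), the compensator of the large part has upper limit at most $CF^{\zeta^T}(x)$ for every fixed integer $T$. It therefore tends to zero too. A final application of (5.1) completes the proof. $\square$

**Lemma 4.** *Assume (H5) at $x\ge0$. Let $\zeta$ be a function of $Z_0$ with $|\zeta|\le CH_0$. Suppose that $\mathbb E(\zeta_i\mid\mathcal G_{i-1})=z(X_i)$, where $z$ is bounded and continuous at $x$. Under (B1), $\bar\nu_n^\zeta\Rightarrow z(x)f_w(x)$ almost surely. If $\zeta\ge0$, then $\nu_n^\zeta\Rightarrow z(x)f_w(x)$ in probability under (B1), and almost surely under (B2).*

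**Proof.** The first assertion follows from

$$\bar\nu_{n,v}^\zeta(g)=\int g(u)z(x+vu)\,\frac1n\sum_{i=1}^nf_{w,i}(x+vu)\,du,$$

which converges whenever $n\to\infty$ and $v\to0$. For $|g|\le C\omega$, Burkholder's inequality and (H5)(iii) give

$$\mathbb E|(\nu_{n,v}^\zeta-\bar\nu_{n,v}^\zeta)(g)|^{1+\delta}\le C(nv)^{-\delta}.$$

This tends to zero under (B1). Under (B2) it is summable along the sequences $(n_j',v_j')$, so the monotonicity argument of Lemma 3 applies. $\square$

We next recall three facts about a square integrable martingale $M_n=\sum_{i\le n}D_i$ with filtration $(\mathcal H_i)$. Put

$$\langle M\rangle_n=\sum_{i\le n}\mathbb E(D_i^2\mid\mathcal H_{i-1}),\qquad \mathcal V_n=\tfrac13\sum_{i\le n}D_i^2+\tfrac23\langle M\rangle_n .$$

First, $e^{y-y^2/6}\le1+y+y^2/3$ for all real $y$, so $\exp(tM_n-t^2\mathcal V_n/2)$ is a supermartingale (Delyon, 2009). Hence

$$\mathbb P\Big(\max_{i\le n}|M_i|\ge y,\ \mathcal V_n\le A\Big)\le2e^{-y^2/(2A)} . \tag{5.5}$$

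For a sequence of finite martingales $M^{(j)}$ and constants $A_j>0$, $c\ge0$, the Borel–Cantelli lemma then shows that

$$\limsup_j\frac{\mathcal V^{(j)}}{A_j}\le c^2\ \text{ a.s.}\quad\Longrightarrow\quad\limsup_j\frac{\max_i|M_i^{(j)}|}{\sqrt{2A_j\log j}}\le c\ \text{ a.s.} \tag{5.6}$$

Second, if $|D_i|\le c$, the inequality of Freedman (1975) gives

$$\mathbb P(|M_n|\ge y,\ \langle M\rangle_n\le A)\le2e^{-y^2/(2A+2cy)}. \tag{5.7}$$

Third, if $\langle M\rangle_n=1$ almost surely, then (Heyde and Brown, 1970; Haeusler, 1988)

$$\sup_y|\mathbb P(M_n\le y)-\mathbb P(\mathcal N(0,1)\le y)|\le C\Big(\sum_{i\le n}\mathbb ED_i^4\Big)^{1/5}, \tag{5.8}$$

with an absolute constant $C$.

Now let $(X_i,\eta_i)$ be adapted to $(\mathcal H_i)$, with $\eta_i$ square integrable. Define

$$M_n(g,v)=\sum_{i=1}^n\Big[\eta_ig\Big(\frac{X_i-x}v\Big)-\mathbb E\Big\{\eta_ig\Big(\frac{X_i-x}v\Big)\Bigm|\mathcal H_{i-1}\Big\}\Big],$$

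and let $\mathcal V_n(g,v)$ be the corresponding variation. With $u_i=(X_i-x)/v_n$, put

$$\nu_n(g)=\frac1{N_n}\sum_{i=1}^n\eta_i^2g(u_i),\qquad\tilde\nu_n(g)=\frac1{N_n}\sum_{i=1}^n\mathbb E(\eta_i^2g(u_i)\mid\mathcal H_{i-1}).$$

Let $\nu_n''$ and $\tilde\nu_n''$ be the same quantities for $\eta_i''=\eta_i1\{\eta_i^2>\sqrt{N_n}\}$.

**Proposition 1.** *Let $k_n$ be admissible with limit $k$. For a constant $\tau\ge0$, put $\varsigma^2=\tau^2\int_Ik^2$, and consider the conditions*

*(a) $\nu_n\Rightarrow\tau^2$ and $\tilde\nu_n\Rightarrow\tau^2$;*

*(b) $N_n^{-1}\sum_{i\le n}\{\mathbb E(\eta_ik_n(u_i)\mid\mathcal H_{i-1})\}^2\to0$;*

*(c) $\nu_n''(\omega)+\tilde\nu_n''(\omega)\to0$.*

*Then the following statements hold.*

*(i) Under (B1), if (a)–(c) hold in probability, then $N_n^{-1/2}M_n(k_n,v_n)\xrightarrow{\mathcal D}\mathcal N(0,\varsigma^2)$.*

*(ii) Under (B2), suppose that (a) and (b) hold almost surely, and that (c) does so along $n=\theta^j$ for each integer $\theta\ge2$. Then*

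$$(2N_n\log\log n)^{-1/2}M_n(k_n,v_n)\rightsquigarrow[-\varsigma,\varsigma].$$

*(iii) Without (b) and (c), the sequence in (i) is still bounded in probability, and that in (ii) is still bounded almost surely.*

**Proof.** For every bounded $g$, the conditional Jensen inequality gives

$$\mathcal V_n(g,v_n)\le2N_n\{\nu_n(g^2)+\tilde\nu_n(g^2)\}. \tag{5.9}$$

Let $D_i$, $i\le n$, be the differences of $M_n(k_n,v_n)$. By (a), (b) and the triangle inequality,

$$\frac1{N_n}\sum_{i\le n}D_i^2\to\varsigma^2,\qquad\frac1{N_n}\sum_{i\le n}\mathbb E(D_i^2\mid\mathcal H_{i-1})\to\varsigma^2. \tag{5.10}$$

Write $D_i=D_i'+D_i''$, where $D_i''$ is formed from $\eta_i''$. Then $|D_i'|\le CN_n^{1/4}$. By (c) and (5.9) applied to $\eta_i''$, the variation $\mathcal V$ of $\sum D_i''$ is $o(N_n)$. So replacing $D_i$ by $D_i'$ changes the sum of conditional variances, over any subset of indices, by $o(N_n)$.

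*Part (i).* By (5.5), $\sum D_i''=o_{\mathbb P}(\sqrt{N_n})$. The differences $D_i'/\sqrt{N_n}$ tend to zero uniformly, and their conditional variances sum to $\varsigma^2+o_{\mathbb P}(1)$. The martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1).

*Upper bound in (ii).* Fix $1<\theta\le4/3$ and put $n_j=\lceil\theta^j\rceil$, so that $\log j\sim\log\log n_j$. By (5.6) and (5.10),

$$\limsup_j\frac{\max_{n\le n_j}|M_n(k_{n_j},v_{n_j})|}{\sqrt{2N_{n_j}\log j}}\le\varsigma . \tag{5.11}$$

For $n_{j-1}<n\le n_j$, put $\Delta_n(u)=k_n(uv_{n_j}/v_n)-k_{n_j}(u)$. Then

$$M_n(k_n,v_n)=M_n(k_{n_j},v_{n_j})+M_n(\Delta_n,v_{n_j}).$$

Eventually $v_{n_j}/v_n\in[1/\theta,\theta]$. Admissibility therefore gives

$$\limsup_n\,\sup_ue^{|u|/2}|\Delta_n'(u)|\le\varepsilon(\theta),\qquad\text{where }\varepsilon(\theta)\to0\text{ as }\theta\downarrow1 .$$

Let $\chi_y=1_{[0,y]}$ for $y>0$ and $\chi_y=1_{[y,0)}$ for $y<0$. We have $\Delta_n=-\int\operatorname{sgn}(y)\Delta_n'(y)\chi_y\,dy$, and so

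$$|M_n(\Delta_n,v_{n_j})|\le\{\varepsilon(\theta)+o(1)\}\,\Xi_j,\qquad \Xi_j=\int e^{-|y|/2}\max_{i\le n_j}|M_i(\chi_y,v_{n_j})|\,dy .$$

By (a), the event $E_j=\{\nu_{n_j}(\omega)+\tilde\nu_{n_j}(\omega)\le16\tau^2+1\}$ almost surely occurs for all large $j$. Since $\chi_y\le e^{|y|/4}\omega$, (5.9) gives $\mathcal V_{n_j}(\chi_y,v_{n_j})\le Ce^{|y|/4}N_{n_j}$ on $E_j$. By (5.5) and Minkowski's inequality,

$$\|\Xi_j1_{E_j}\|_{L^q}\le C\sqrt{qN_{n_j}}\qquad(q\ge1).$$

Take $q=2\log j$ and apply Markov's inequality at $e$ times this bound. The probability is at most $j^{-2}$. Hence $\Xi_j\le C\sqrt{N_{n_j}\log j}$ eventually, with $C$ independent of $\theta$.

Also $N_{n_j}\le\theta^2N_n$ eventually. The normalized sequence in (ii) thus has upper limit at most $\theta\{\varsigma+C\varepsilon(\theta)\}$ in absolute value. Let $\theta\downarrow1$.

*Part (iii).* Under (a) alone, (5.9) gives $\mathcal V_n(k_n,v_n)\le\{4\varsigma^2+o(1)\}N_n$. Boundedness in probability follows from (5.5). The almost sure argument above applies with $2\varsigma$ in (5.11).

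*Lower bound in (ii).* We may assume $\varsigma>0$. Fix an integer $\theta\ge2$ and put $n_j=\theta^j$. Apply (a) at time $n_{j-1}$ to the functions $k_{n_j}(uv_{n_{j-1}}/v_{n_j})^2$, which converge to $k(\theta^\alpha u)^2$. Together with (b), this shows that the indices $i\le n_{j-1}$ contribute $\varsigma^2/\theta+o(1)$ to each expression in (5.10) at $n=n_j$. Put

$$S_j=\frac{\sum_{n_{j-1}<i\le n_j}D_i'}{\varsigma\sqrt{(1-1/\theta)N_{n_j}}},$$

with $D_i'$ defined at $n=n_j$. By (5.6), applied to the first $n_{j-1}$ terms and to the remaining $D_i''$,

$$\limsup_j\left|\frac{M_{n_j}(k_{n_j},v_{n_j})}{\sqrt{2N_{n_j}\log j}}-\varsigma\sqrt{1-1/\theta}\,\frac{S_j}{\sqrt{2\log j}}\right|\le\frac\varsigma{\sqrt\theta}. \tag{5.12}$$

The terms of $S_j$ are bounded by $c_j=CN_{n_j}^{-1/4}$, which decreases geometrically. Their conditional variances sum to $1+o(1)$ almost surely.

We now use the completion device of Dvoretzky (1972). Stop $S_j$ just before its conditional variance would exceed 1, or at the end of the block if that never happens. Let $t_j\in[0,1]$ be the variance still missing. Append $\lceil c_j^{-2}\rceil$ fair signs, independent of everything else, each multiplied by $(t_j/\lceil c_j^{-2}\rceil)^{1/2}$. The resulting sum $\hat S_j$ has conditional variance exactly 1 and terms bounded by $c_j$.

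The conditional variances of the removed and appended parts tend to zero almost surely. By (5.7) and the Borel–Cantelli lemma, $\hat S_j-S_j=o(\sqrt{\log j})$ almost surely.

Apply (5.8) conditionally on $\mathcal H_{n_{j-1}}$ and the signs appended earlier. The conditional distribution function of $\hat S_j$ is within $Cc_j^{2/5}$ of the standard normal one, and these errors are summable. For every nonempty open interval $J\subset(-1,1)$,

$$\sum_j\mathbb P\big(\mathcal N(0,1)/\sqrt{2\log j}\in J\big)=\infty .$$

By Lévy's conditional Borel–Cantelli lemma, every point of $[-1,1]$ is almost surely a limit point of $S_j/\sqrt{2\log j}$. By (5.12), every point of $[-\varsigma,\varsigma]$ is within $2\varsigma/\sqrt\theta$ of a limit point of the sequence in (ii). The set of limit points is closed, so letting $\theta\to\infty$ completes the proof. $\square$

**Proof of Theorems 1 and 2.** Limits are almost sure for Theorem 1 and in probability for Theorem 2. Take $\mathcal H_i=\mathcal F_i$, $\eta_i=W_i\{\phi(Y_i)-m(x)\}$, and $k_n$ from Lemma 1. Let $M_n^W$ be the martingale formed from $W_i$ in place of $\eta_i$. Then

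$$r_n(x)-m(x)-B_n(x)=\frac{M_n(k_n,v_n)-B_n(x)M_n^W(k_n,v_n)}{N_n\,\nu_n^W(k_n)} . \tag{5.13}$$

Apply Lemmas 2 and 3 to the variables $W_0^a\phi(Y_0)^b$, $0\le b\le a\le2$, and $H_01\{H_0>T\}$, $T\in\mathbb N$. This family is countable and does not depend on $x$. By (2.1), for almost every $x$,

$$\nu_n^W(k_n)\to\frac{f_w(x)}{\gamma(x)}>0,\qquad B_n(x)=\frac{\bar\nu_n^{W\phi}(k_n)}{\bar\nu_n^W(k_n)}-m(x)\to0 .$$

Expanding $\eta_i^2$ gives (a) with $\tau^2=f_w(x)\psi(x)/\gamma(x)$. Since $\eta_i^2\le CH_i$, (b) follows from (5.2). For every fixed $T$ and all large $n$, we have $(\eta_i'')^2\le CH_i1\{H_i>T\}$. Letting $T\to\infty$ gives (c).

Condition (a) also holds for $W_i$, with a different constant. So the term containing $M_n^W$ in (5.13) is negligible by Proposition 1(iii). Parts (i) and (ii) give the two theorems, because

$$\frac{\tau^2\int k^2}{(f_w(x)/\gamma(x))^2}=\frac{\gamma(x)\psi(x)}{2\sqrt\pi\,xf_w(x)}=\sigma^2(x).$$

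Under (H5), use Lemma 4 for the limits of $\nu_n^W(k_n)$ and $B_n$, and for (a). For (b), the function $z=z_{11}-m(x)z_{10}$ is bounded, continuous at $x$, and zero there. The expression in (b) is at most $\bar\nu_n^{z(X_0)^2}(k_n^2)$, which tends to zero. The expression in (c) has mean at most $CN_n^{-\delta/2}$. This tends to zero under (B1), and is summable along $n=\theta^j$ under (B2). $\square$

**Proof of Corollary 1.** Put $\tilde H=\mathbb E(H_0\mid\mathcal F_{-\ell},X_0)$. Since $H_0\ge1$, we have $\rho\le\Lambda\tilde H$. Jensen's inequality gives

$$\mathbb E(H_0\log\tilde H)=\mathbb E(\tilde H\log\tilde H)\le\mathbb E(H_0\log H_0).$$

Young's inequality gives $\delta H_0\log^+\Lambda\le H_0\log H_0+\max(1,\Lambda)^\delta$. These two bounds prove (H3). $\square$

**Proof of Theorem 3.** Take $\eta_i=\xi_i$ and $\mathcal H_i=\mathcal G_i$. By (H4), the compensators in $M_n$ vanish, so (b) holds. Also $\xi_i^2\le CH_i$. Apply Lemma 3 to $W_0$, $\xi_0^2$ and $H_01\{H_0>T\}$, and to the conditional expectations of the last two given $\mathcal G_{-1}$. This gives (a) and (c), with the same $\tau$ as before, and $\nu_n^W\Rightarrow f_w(x)/\gamma(x)$. Under (H5), take $\mathcal H_i=\mathcal F_i$ instead, and verify these facts by Lemma 4 and the moment bound for (c), as in the proof of Theorems 1 and 2.

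Put $P(u)=(1,u)^\top$ and $m_1(t)=m(t)-m(x)-m'(x)(t-x)$. The normal equations give

$$\tilde r_n(x)-m(x)=(1,0)\,\nu_n^W(k_nPP^\top)^{-1}\Big\{\frac{M_n(k_nP,v_n)}{N_n}+v_n^2\,\nu_n^W(g_n)\Big\},$$

where $g_n(u)=k_n(u)P(u)v_n^{-2}m_1(x+v_nu)$. Since $m$ is bounded and twice differentiable at $x$, we have $|m_1(t)|\le C(t-x)^2$. Thus $|g_n|\le C\omega$, and $g_n\to\frac12m''(x)u^2kP$ locally uniformly on $I$.

The matrix $\Gamma=\int_IkPP^\top$ is invertible. Put $k_n^*=(1,0)\Gamma^{-1}Pk_n$. This sequence is admissible; call its limit $k^*$. We obtain

$$\tilde r_n(x)-m(x)=\frac{\gamma(x)}{f_w(x)}\,\frac{M_n(k_n^*,v_n)+o(1)|M_n(k_nP,v_n)|}{N_n}+\frac{v_n^2m''(x)}2\int_Iu^2k^*+o(v_n^2).$$

The two remainders are negligible by Proposition 1(iii) and the bandwidth conditions.

For $x>0$, we have $k^*=k$, $\int k^2=1/(2\sqrt\pi x)$ and $\int u^2k=x^2$. For $x=0$, we have $k^*(u)=(5-2u)k(u)$, $\int(k^*)^2=5/4$ and $\int u^2k^*=-5$. Proposition 1 now proves (i) and (ii).

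For (iii), use the same identity with $P=1$ and $m_1=m-m(x)$. The bias is then $v_n\{m'(x)\int uk+o(1)\}=o(v_n)$. $\square$

**Proof of Theorem 4.** We let the error variance depend on binary digits of the covariate and on slowly changing signs. At a given sample size, time averaging removes the fast signs and smoothing removes the fine digits. The factors that survive form a moving window, which occasionally contains a long run of large values.

*Step 1: the process.* For each $s\ge1$, we choose an integer $R=R_s\ge1$ below and put

$$K=K_s=R+2^{R+s+1},\qquad\pi_s=s2^{-R}.$$

For $1\le l\le K$, let $a_l(i)$, $i\in\mathbb Z$, be a stationary Markov chain on $\{-1,1\}$ that changes sign with probability $p_l\in(0,1/2]$. Let $\beta_l(t)=\pm1$ according to the $d_l$th binary digit of $t$. The parameters $d_1<\dots<d_K$ and $p_1\ge\dots\ge p_K$ depend on $s$ and are chosen in Step 2. Define

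$$G_i^{(s)}(t)=\prod_{l=1}^K\{1+a_l(i)\beta_l(t)\}.$$

This has mean 1 for each $t$, and lies in $[0,2^K]$.

Take all chains, for all $s$, to be independent. Independently of them and of each other, take i.i.d. uniform variables $X_i$ and i.i.d. standard normal variables $e_i$. Put $G_i^{(0)}=1$, $K_0=0$ and $\pi_0=1-\sum_{s\ge1}\pi_s$. Set

$$\log Y_i=e_i\Big\{\sum_{s\ge0}\pi_sG_i^{(s)}(X_i)\Big\}^{1/2}.$$

To choose $R_s$, let $\Theta(K)=\mathbb E\{(2+e_0^2)\Phi(4+2^{K+1}e_0^2)\}$. Dominated convergence gives $\Theta(K)=o(K)$. For fixed $s$, the product $\pi_sK_s$ stays bounded as $R\to\infty$. We may therefore take $R_s$ so large that $\pi_s\{1+\Theta(K_s)\}\le2^{-s-1}$. In particular $\pi_0\ge1/2$.

The process is a factor of a countable product of mixing systems, so it is stationary and ergodic. Assertions (i) and (ii) follow from the construction.

The function $\Psi(t)=\int_0^t\Phi(2y)\,dy$ is convex, and $t\Phi(t)/2\le\Psi(t)\le t\Phi(2t)$. Since $H_0=\sum_s\pi_s\{2+e_0^2G_0^{(s)}(X_0)\}$, convexity gives

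$$\mathbb E\Psi(H_0)\le\sum_{s\ge0}\pi_s\Theta(K_s)<\infty .$$

Here $\rho=\tilde H/3$, with $\tilde H=\mathbb E(H_0\mid\mathcal G_{-1})$. Hence $\mathbb E\{H_0\Phi(\rho)\}\le2\mathbb E\Psi(\tilde H)\le2\mathbb E\Psi(H_0)$. This proves (iii).

*Step 2: the scales.* Regard $x$ as an independent uniform variable on $(0,1)$, and fix $s\ge1$. For $n=2^j$, put $\|Q_n\|^2=\int_0^1Q_n^2$ and

$$A_j=\frac2{n\|Q_n\|^2}\sum_{n/2<i\le n}G_i^{(s)}(X_i)Q_n(X_i)^2 .$$

For $S\subset\{1,\dots,K\}$, write $a_S=\prod_{l\in S}a_l$ and $\beta_S=\prod_{l\in S}\beta_l$. Given $x$ and the chains, $A_j$ has mean

$$\bar A_j=\sum_S\hat a_{S,j}\hat\beta_{S,j},\qquad\hat a_{S,j}=\frac2n\sum_{n/2<i\le n}a_S(i),\qquad\hat\beta_{S,j}=\frac{\int_0^1\beta_SQ_n^2}{\|Q_n\|^2}.$$

Both factors are bounded by 1. By Lemma 1, the conditional variance of $A_j$ is at most $C_x4^K/(nv_n)$, whatever the $d_l$ and $p_l$ are. This bound is summable in $j$. So there is $j_0\ge s$, independent of these parameters, such that with probability at least $1-2^{-s}$,

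$$|A_j-\bar A_j|\le1/4\quad\text{for all }j\ge j_0. \tag{5.14}$$

Enlarge $j_0$ so that $\mathbb P(|\mathcal N(0,1)|>\sqrt{\log j})\ge1/j$ for $j\ge j_0$.

Put $\varepsilon=2^{-K-2}$. Choose $d_1,\dots,d_{R+1}$ and $p_1$ arbitrarily. For $q=R+1,\dots,K$, suppose that $d_1,\dots,d_q$ and $p_1,\dots,p_{q-R}$ are fixed. Make the following three choices, each with failure probability at most $2^{-s}/(3K)$.

1. Almost surely, as $j\to\infty$, $\hat a_{S,j}\to0$ for nonempty $S\subset[1,q-R]$, by the ergodic theorem. Also $\hat\beta_{S,j}\to\beta_S(x)$ for $S\subset[1,q]$, because $\beta_S$ is constant near $x$. Choose a finite set $J_q$ of integers $j\ge j_0$, with $\sum_{j\in J_q}1/j\ge s$, on which all these errors are at most $\varepsilon$.

2. If $q<K$, choose $d_{q+1}$ so large that $|\hat\beta_{S,j}|\le\varepsilon$ for all $j\in J_q$ and $S\not\subset[1,q]$, whatever the later digits are. This is possible because the Walsh coefficients of each $Q_n^2$ tend to zero.

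3. Choose $p_{q-R+1}$ so small that no chain $a_l$ with $l>q-R$ changes sign during $[0,2^{\max J_q}]$. The later $p_l$ are no larger, so their exact values do not matter.

Give any remaining $p_l$ the last chosen value. On the event that all choices succeed, consider $\bar A_j$ for $j\in J_q$. A term with $S\subset(q-R,q]$ is within $\varepsilon$ of $a_S(0)\beta_S(x)$. Every other term has modulus at most $\varepsilon$. So, with probability at least $1-2^{-s}$,

$$\Big|\bar A_j-\prod_{q-R<l\le q}\{1+a_l(0)\beta_l(x)\}\Big|\le\frac14\qquad(R<q\le K,\ j\in J_q). \tag{5.15}$$

*Step 3: a long run.* The signs $a_l(0)\beta_l(x)$ are independent and fair. Count the indices $q\in(R,K]$ for which sign $q-R$ is negative and the next $R$ signs are positive. This count has mean $(K-R)2^{-R-1}=2^s$. Any two of the counted events are disjoint or independent, so the variance is at most the mean. By Chebyshev's inequality, such a $q$ exists with probability at least $1-2^{-s}$.

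For the first such $q$, (5.14) and (5.15) give $A_j\ge2^{R-1}$ for all $j\in J_q$. Condition on $x$, on all the chains and on all the $X_i$. Given also $e_1,\dots,e_{n/2}$, with $n=2^j$ and $j\in J_q$, the sum $\sum_{i=1}^nQ_n(X_i)\log Y_i$ is normal. Its variance is at least

$$\pi_sA_j\,n\|Q_n\|^2/2\ge s\,n\|Q_n\|^2/4 .$$

A two-sided normal tail is smallest when the mean is zero. Hence the event

$$\Big|\sum_{i=1}^nQ_n(X_i)\log Y_i\Big|>\tfrac12\|Q_n\|\sqrt{s\,n\log j} \tag{5.16}$$

has conditional probability at least $1/j$. By successive conditioning, it fails for every $j\in J_q$ with probability at most $e^{-s}$.

The total failure probability at stage $s$ is at most $3\cdot2^{-s}+e^{-s}$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $x$, almost surely, every large $s$ admits some $j\ge s$ satisfying (5.16). Along $n=2^j$, Chebyshev's inequality and Lemma 1 give $n^{-1}\sum_{i=1}^nQ_n(X_i)\to1$ almost surely. Also $v_n\|Q_n\|^2\to1/(2\sqrt\pi x)$. Therefore, at the sample sizes selected by (5.16),

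$$\sqrt{nv_n/\log\log n}\;|r_n(x)|\ge c_x\sqrt s$$

for some $c_x>0$ and all large $s$. This proves (iv). $\square$
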